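# Identification without Instruments or a Known Nuisance Space: A Sharp Threshold and the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instruments can be constructed from an endogenous regressor when the confounding lies in a known function space. We ask what can be learned when that space is unknown and infinite dimensional, and no dictionary for it is available. In the model $y=g(x)+\varepsilon$, our only restriction on the dependence between $x$ and $\varepsilon$ is that their canonical correlations are $O(k^{-a})$. This holds for every $a$ if the regressor has a uniformly smooth density given the confounders, whatever their dimension or distribution. Suppose that the conditional characteristic function of $y$ given $x$ is not in $L^{1/s}$, which is a property of the observed distribution. We prove that these conditions identify $g$ nonparametrically if and only if $a>2s-1/2$. In the linear model, if the marginal law of $\varepsilon$ is as rough as its conditional laws, the threshold falls to $a>s$ and the minimax rate is $n^{-4(a-s)/\{(4s-1)(2a-1)\}}$. An honest confidence set attains this rate without knowledge of $a$. A further identification result covers logistic and Student errors.

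*Keywords*: Canonical correlations, Constructed instruments, Endogeneity, Minimax rate

*JEL Classification*: C13, C14, C26

## 1 Introduction

Without an external instrument, a structural relationship can be separated from confounding only by restricting how the error depends on the regressors. Dong, Gao, Linton and Peng (2026) require $m(x)=\mathbb E[\varepsilon\mid x]$ to lie in a known subspace $\mathcal S$ that contains no nonzero linear function. The part of $x$ orthogonal to $\mathcal S$ is then a valid instrument in a linear model. All the identifying content lies in the choice of $\mathcal S$, and they point out that selecting it from the data does not by itself deliver identification. This paper gives conditions under which that choice need not be made.

Consider the structural model
$$y=g(x)+\varepsilon,\qquad x\in\mathbb R^d, \tag{1.1}$$
where $g$ is unknown and $x$ is endogenous. A restriction on $m$ alone has no content when $\mathcal S$ is free, because every function lies in a one-dimensional space. We therefore project all transformations of the error on $x$. For a random variable $u$, define
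$$\Pi_u:L^2(u)\to L^2(x),\qquad \Pi_u\phi=\mathbb E[\phi(u)\mid x],$$
and
$$\rho_{k+1}(u)=\inf_{\dim\mathcal S\le k}\ \sup_{\mathbb E\phi(u)^2\le1}\operatorname{dist}(\Pi_u\phi,\mathcal S),\qquad k\ge0. \tag{1.2}$$
These are the singular values of $\Pi_u$, that is, the canonical correlations of $x$ and $u$ (Lancaster, 1958), with $\rho_1=1$. If $z(x)$ is orthogonal to the best $k$-dimensional space for $u=\varepsilon$, then
$$|\mathbb E[z(x)\phi(\varepsilon)]|\le\rho_{k+1}(\varepsilon)\,\|z\|\,\|\phi\|\quad\text{for every }\phi .$$
Thus $\rho_k(\varepsilon)=O(k^{-a})$ says that *some* sequence of nuisance spaces yields nearly valid constructed instruments. It does not say which.

We show that this can be enough to identify $g$. The reason is an uncertainty principle: if two different residuals $y-g(x)$ and $y-\tilde g(x)$ both have rapidly decaying canonical correlations, then the conditional characteristic function of $y$ must also decay rapidly. Fast decay of singular values, which makes nonparametric instrumental regression ill posed (Darolles, Fan, Florens and Renault, 2011), is here the source of identification.

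Several lines of work are related. Rigobon (2003) and Lewbel (2012) obtain internal instruments from heteroskedasticity in linear models. Schur and Peters (2024) and Burman, Ogburn and Datta (2025) restrict the confounder in a given basis. Kitamura and Laage (2018) and Jun and Zincenko (2026) work with finitely many latent types.

Two papers are closest in spirit. Sgouritsa, Janzing, Peters and Schölkopf (2013) observe that a finite confounder produces a joint distribution of finite rank, whereas a causal link with independent additive noise produces infinite rank. They use this contrast to detect confounding. Ben-Moshe and Genesove (2025) identify a structural function without instruments from the boundary of the support of $y$. Our results allow continuous confounders and infinite rank. They need no basis, no boundary and no smoothness of the confounding in $x$.

The main contributions are the following.

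**a**: We find the exact decay of canonical correlations that identifies $g$ nonparametrically, and show that identification fails at the threshold itself (Theorem 2.1).

**b**: Under a condition on the marginal law of $\varepsilon$, we show that a linear model is identified when the canonical correlations decay faster than the characteristic function of $\varepsilon$. This covers some analytic error densities (Theorem 2.2).

**c**: We give a consistent estimator of $g$ (Theorem 3.1).

**d**: For the linear model we determine the minimax rate, with no logarithmic gap, and attain it with an honest confidence set that adapts to $a$ (Theorems 3.2 and 3.3).

Section 2 treats identification, Section 3 treats estimation and inference, and Section 4 concludes. Appendix A constructs the least favourable distributions, and Appendix B proves the results of Section 3.

Throughout, $\|\cdot\|$ is the $L^2$ norm of a random variable, $|\cdot|$ is the Euclidean norm, and $\operatorname{Leb}$ is Lebesgue measure. Constants $c,C>0$ may change from line to line. A *residual* is any variable $u=y-\tilde g(x)$. We write
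$$K_u(x,t)=\mathbb E[e^{itu}\mid x],\quad \varphi_u(t)=\mathbb E e^{itu},\quad \kappa(t)=\|K_y(\cdot,t)\|,\quad \tau_r(u)^2=\sum_{k>r}\rho_k(u)^2 .$$
Every residual satisfies $|K_u|=|K_y|$. The quantities $\rho_k(u;B)$ and $\tau_r(u;B)$ refer to the operator $1_B(x)\Pi_u$, and are no larger than $\rho_k(u)$ and $\tau_r(u)$. We use two standard facts: $\tau_r$ is the Hilbert–Schmidt distance to the operators of rank at most $r$, and $r\rho_{2r}^2\le\tau_r^2$.

## 2 Model Identification

### 2.1 Economic interpretation of the restriction

Let $x$ take values in an open set $\mathcal X$. We say that a residual $u$ has **decay $a$** if $\rho_k(u;B)=O(k^{-a})$ for every closed cube $B\subset\mathcal X$.

Suppose that $U$ collects the confounders, so that $x$ and $\varepsilon$ are independent given $U$. Then $\Pi_\varepsilon$ factors through $\Pi_U$, and $\rho_k(\varepsilon;B)\le\rho_k(U;B)$. The restriction can therefore be justified from the way $x$ is assigned, with no model for how $U$ affects the error.

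**Example 2.1.1**: Smooth assignment with arbitrary confounders. Let $U$ take values in any measurable space. Suppose that $f_x$ is positive and continuous, and that on each cube the density $f(x\mid U)$ has $x$-derivatives up to order $p$ bounded uniformly in $U$. This holds for all $p$ if $x=h(U)+v$, where $h$ is arbitrary and $v$ is an independent normal, logistic or Student shock.

The kernel of $\Pi_U$ is $f(x\mid U)/f_x(x)$. Divide $B$ into $r$ equal subcubes and replace the numerator by its Taylor polynomial on each, as in Birman and Solomyak (1977). The result has rank $O(r)$ and Hilbert–Schmidt error $O(r^{-p/d})$. Hence $\varepsilon$ has decay $a=p/d+1/2$.

**Example 2.1.2**: Infinitely many latent groups with unknown assignment rules. Let $U$ be integer valued, with $\mathbb P(U=k)=O(k^{-2a})$ for some $a>1/2$, and let $f(x\mid U)\le Cf_x(x)$. Retaining the first $r$ groups gives $\tau_r(U)^2\le C\,\mathbb P(U>r)$, so $\varepsilon$ has decay $a$. The group densities may be arbitrarily discontinuous, and no fixed dictionary approximates all such designs.

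**Example 2.1.3**: A bounded common factor. Let $x=U+v$ and $\varepsilon=U+e$, where $U$ is uniform on $[-1,1]$, $v$ is standard normal, and $U,v,e$ are independent. Put $\ell(x)=\frac12\int_{-1}^1e^{xu-u^2/2}du\ge e^{-1/2}$. In terms of Hermite polynomials,
$$\mathbb E[\phi(\varepsilon)\mid x]=\frac1{\ell(x)}\sum_{j\ge0}\mathbb E[\phi(\varepsilon)U^j]\frac{\mathrm{He}_j(x)}{j!}.$$
Truncating the series gives $\rho_{k+1}(\varepsilon)^2\le e^{1/2}\sum_{j\ge k}1/j!$. Hence $\rho_k(\varepsilon)^{1/k}\to0$.

### 2.2 Identification of the structural function

**Assumption 2.1.** (i) The set $\mathcal X\subset\mathbb R^d$ is open and connected, and $x$ has a density that is positive almost everywhere on $\mathcal X$. (ii) The conditional density of $y$ given $x$ is bounded by $L$.

**Assumption 2.2.** For a given $s>1/2$, almost surely
$$\int_{\mathbb R}\big|\mathbb E[e^{ity}\mid x]\big|^{1/s}\,dt=\infty .$$

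**Remark 2.1.** (a) Both assumptions concern the observed law of $(x,y)$ only.

(b) Assumption 2.2 holds with $s=1$ whenever the conditional density has no continuous version. It holds for piecewise smooth densities with a jump in the derivative of order $s-1$, and for the ordinary smooth laws of order $s$ used in deconvolution (Fan, 1991). In Example 2.1.3, it holds with $s=2$ if $e$ is exponential and with $s=3$ if $e$ is Laplace.

(c) Some condition of this kind is necessary. If $(x,y)$ is nondegenerate bivariate normal, every linear residual has geometrically decaying canonical correlations.

**Theorem 2.1.** *Let $s>1/2$.*

*(i) Let Assumptions 2.1 and 2.2 hold, and let $a>2s-1/2$. Up to an additive constant, there is at most one $g\in C^1(\mathcal X)$ such that $y-g(x)$ has decay $a$.*

*(ii) Let $a\le 2s-1/2$. There is a law satisfying Assumptions 2.1 and 2.2 under which both $\rho_k(y)$ and $\rho_k(y-x_1)$ are $O(k^{-a})$.*

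In particular, suppose that the regressor is an arbitrary function of the confounders plus an independent normal shock. Then $g$ is identified as soon as Assumptions 2.1 and 2.2 hold for some finite $s$.

The factor two in the threshold has a simple explanation. At frequency $T$, the difference $\Delta=g-\tilde g$ takes about $T$ distinguishable values. The two nuisance spaces can share the task of representing them: one records the leading digits of $\Delta$ and the other the trailing digits. Each then needs dimension only $\sqrt T$. Lemma 2.2 below shows that no arrangement does substantially better.

This sharing is impossible if averaging over $x$ does not make the law of $\varepsilon$ smoother.

**Assumption 2.3.** There are $c_0\in(0,1)$ and a positive function $\omega$ such that, for all large $T$, the set
$$A_T=\{t\in[0,T]:\ |\varphi_\varepsilon(t)|\ge c_0\kappa(t),\ \ |\varphi_\varepsilon(t)|\ge\omega(T)\}$$
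has Lebesgue measure at least $c_0T$.

**Theorem 2.2.** *Let Assumptions 2.1 and 2.3 hold. If $g(x)-\tilde g(x)$ has a Lebesgue density, there are $c,C>0$ such that*
$$\tau_r(y-\tilde g(x))\ge c\sqrt r\,\omega(Cr)\qquad\text{for all large }r. \tag{2.1}$$
*In particular, let $g(x)=x^\top\beta_0$.*

*(i) If $\omega(T)\asymp T^{-s}$ with $s>1/2$, no $b\ne\beta_0$ satisfies $\rho_k(y-x^\top b)=o(k^{-s})$.*

*(ii) If $\omega(T)=e^{-CT}$ for some $C$, no $b\ne\beta_0$ satisfies $\rho_k(y-x^\top b)^{1/k}\to0$.*

**Remark 2.2.** Part (ii) identifies $\beta_0$ in Example 2.1.3 when $e$ is logistic or Student. The density of $U$ given $x$ has total variation at most $C(1+|x|)$, so $\kappa(t)\le C|\varphi_e(t)|/t$ for $t>0$. Also $\varphi_\varepsilon(t)=\varphi_e(t)\sin(t)/t$ and $\varphi_e(t)\ge ce^{-Ct}$. Assumption 2.3 therefore holds on the frequencies with $|\sin t|\ge1/2$.

The proofs rest on two lemmas. We say that $v$ has *density at most $D$ on an event $A$* if $\mathbb P(A,\ v\in\cdot)\le D\operatorname{Leb}(\cdot)$. We identify a set $X\subset\mathcal X$ with the event $\{x\in X\}$.

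**Lemma 2.1.** *Let Assumption 2.1 hold.*

*(1) If $v$ has density at most $D$ on $A$, then every square integrable $w$ satisfies*
$$\int|\mathbb E[1_Awe^{itv}]|^2dt\le2\pi D\,\|w\|^2 .$$

*(2) Let $u$ be a residual with $\tau_r(u;B)<\infty$, where $B$ is a cube or $\mathcal X$. There is a vector $\Psi=(\psi_1,\dots,\psi_r)^\top$ of real orthonormal functions of $x$ such that*
$$1_BK_u(\cdot,t)=\Psi^\top v(t)+R_t,\qquad |v(t)|\le\kappa(t)\le1,\qquad \int\|R_t\|^2dt\le2\pi L\,\tau_r(u;B)^2 .$$

*(3) Take $B=\mathcal X$ in (2), and let $\Delta(x)$ have density at most $D$ on $X_0$. There is a function $J\ge0$ with $\int J^2\le2\pi Dr$ such that*
$$|\varphi_{u-\Delta(x)}(t)|\le\big\{J(t)+\mathbb P(X_0^c)^{1/2}\big\}\kappa(t)+\|R_t\| .$$

**Lemma 2.2** (Uncertainty principle). *Let Assumption 2.1 hold. Let $u$ and $\tilde u=u+\Delta(x)$ be residuals, and let $\Delta(x)$ have density at most $D$ on $X_0\subset B$. For every integer $r\ge1$ and all $\theta,\eta\in(0,1]$, there is $X'\subset X_0$ with $\mathbb P(X_0\setminus X')\le\eta$ such that*
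$$\operatorname{Leb}\{t:\|1_{X'}K_y(\cdot,t)\|>\theta\}\le\frac{8\pi Dr^2}{\eta}\log\Big(1+\frac4{\theta^2}\Big)+\frac{104\pi L}{\theta^2}\big\{\tau_r(u;B)^2+\tau_r(\tilde u;B)^2\big\}.$$

We now prove the lemmas and the identification results. Theorem 2.1(ii) is proved in Appendix A.

*Proof of Lemma 2.1.* (1) Let $f\le D$ be the density of $\mathbb P(A,v\in\cdot)$, and let $\bar w(v)=\mathbb E[w\mid v,A]$. The expectation is the Fourier transform of $\bar wf$. By Jensen's inequality, $\int|\bar w|^2f^2\le D\|w\|^2$. Plancherel's theorem gives the claim.

(2) Write the singular value decomposition as $1_B\Pi_u=\sum_k\rho_k(u;B)\,\psi_k\otimes\chi_k$, adding zero singular values if needed. Then
$$1_BK_u(\cdot,t)=\sum_k\rho_k(u;B)\,\mathbb E[\chi_k(u)e^{itu}]\,\psi_k .$$
Let $R_t$ be the sum over $k>r$. Bessel's inequality bounds $v(t)$. Every residual has density at most $L$, so (1) bounds the integral of each term of $\|R_t\|^2$.

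(3) We have $\varphi_{u-\Delta(x)}(t)=\mathbb E[e^{-it\Delta}K_u(x,t)]$. The set $X_0^c$ contributes at most $\mathbb P(X_0^c)^{1/2}\kappa(t)$. By (2), the set $X_0$ contributes at most $J(t)\kappa(t)+\|R_t\|$, where $J(t)=|\mathbb E[1_{X_0}\Psi e^{-it\Delta}]|$. Part (1) gives $\int J^2\le2\pi Dr$. ∎

*Proof of Lemma 2.2.* We may assume that the right side is finite. Take $\Psi,v,R$ for $u$ and $\tilde\Psi,\tilde R$ for $\tilde u$ from Lemma 2.1(2). Put
$$\lambda=\theta^2/4,\qquad \Lambda=r\eta^{-1}\log(1+1/\lambda).$$

*Step 1: trimming.* The functions $\psi_j$ may concentrate on very small sets. We remove such sets by a version of the outlier removal method of Dunagan and Vempala (2004). Starting from $X_0$, define
$$\Sigma_j=\mathbb E[1_{X_j}\Psi\Psi^\top]+\lambda I,\qquad X_{j+1}=\{x\in X_j:\Psi(x)^\top\Sigma_j^{-1}\Psi(x)\le\Lambda\}.$$
By concavity of $\log\det$,
$$\log\det\Sigma_j-\log\det\Sigma_{j+1}\ge\operatorname{tr}\{\Sigma_j^{-1}(\Sigma_j-\Sigma_{j+1})\}\ge\Lambda\,\mathbb P(X_j\setminus X_{j+1}).$$
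Since $\lambda I\preceq\Sigma_j\preceq(1+\lambda)I$, the left sides sum to at most $r\log(1+1/\lambda)$. Hence $X'=\bigcap_jX_j$ satisfies $\mathbb P(X_0\setminus X')\le\eta$. Moreover, $\Sigma_j\to\Sigma=\mathbb E[1_{X'}\Psi\Psi^\top]+\lambda I$. The vector $\bar\Psi=1_{X'}\Sigma^{-1/2}\Psi$ therefore satisfies $|\bar\Psi|^2\le\Lambda$ everywhere.

*Step 2: the two spaces are far apart at most frequencies.* Let $P$ be the orthogonal projection on the span of the coordinates of $1_{X'}\tilde\Psi$. Let $e_1,\dots,e_{r'}$, with $r'\le r$, be a real orthonormal basis of that span. Define
$$J(t)^2=\sum_{j,l}\big|\mathbb E[\bar\Psi_je_le^{it\Delta}]\big|^2 .$$
By Lemma 2.1(1),
$$\int J^2\le2\pi D\sum_l\mathbb E[|\bar\Psi|^2e_l^2]\le2\pi D\Lambda r .$$
Thus $\operatorname{Leb}\{J>1/2\}\le8\pi D\Lambda r$.

*Step 3: the remaining frequencies.* Fix $t$ and let $\kappa'=\|1_{X'}K_y(\cdot,t)\|$. We have $1_{X'}\Psi^\top v=\bar\Psi^\top\Sigma^{1/2}v$ and
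$$|\Sigma^{1/2}v|^2=\|1_{X'}\Psi^\top v\|^2+\lambda|v|^2\le(\kappa'+\|R_t\|)^2+\lambda .$$
The function $1_{X'}K_{\tilde u}=e^{it\Delta}1_{X'}K_u$ has norm $\kappa'$ and lies within $\|\tilde R_t\|$ of the range of $P$. Hence
$$
\begin{aligned}
\kappa'&\le\|P(e^{it\Delta}\bar\Psi^\top\Sigma^{1/2}v)\|+\|R_t\|+\|\tilde R_t\|\\
&\le J(t)\big(\kappa'+\|R_t\|+\sqrt\lambda\big)+\|R_t\|+\|\tilde R_t\| .
\end{aligned}
$$
If $J(t)\le1/2$, this gives $\kappa'\le\theta/2+3\|R_t\|+2\|\tilde R_t\|$. If also $\kappa'>\theta$, then $\|R_t\|^2+\|\tilde R_t\|^2>\theta^2/52$. Markov's inequality and Lemma 2.1(2) bound the measure of these frequencies by the second term in the statement. ∎

*Proof of Theorem 2.1(i).* Suppose that $y-g(x)$ and $y-\tilde g(x)$ both have decay $a$, and that $\Delta=g-\tilde g$ is not constant. Since $\mathcal X$ is connected, some partial derivative of $\Delta$ is bounded away from zero on a closed cube $B\subset\mathcal X$. For large $M$, the set $X_0=B\cap\{f_x\le M\}$ has positive probability. A change of variable in that coordinate shows that $\Delta(x)$ has bounded density on $X_0$.

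Both residuals satisfy $\tau_r(\cdot\,;B)^2\le Cr^{1-2a}$. For each $j\ge1$, apply Lemma 2.2 with
$$\theta=2^{-j},\qquad \eta=\frac{\mathbb P(X_0)}{2j^2},\qquad r=\lceil2^{2j/(2a+1)}\rceil .$$
The intersection $X^*$ of the resulting sets has positive probability, since $\sum_j(2j^2)^{-1}<1$. The function $\kappa^*(t)=\|1_{X^*}K_y(\cdot,t)\|\le1$ satisfies
$$\operatorname{Leb}\{\kappa^*>2^{-j}\}\le Cj^3\,2^{4j/(2a+1)},\qquad j\ge1.$$
The condition $a>2s-1/2$ is equivalent to $1/s>4/(2a+1)$. Summing over $j$ therefore gives $\int(\kappa^*)^{1/s}dt<\infty$. As $1/s<2$, Jensen's inequality yields
$$\mathbb E\Big[1_{X^*}\int|K_y(x,t)|^{1/s}dt\Big]\le\int\kappa^*(t)^{1/s}dt<\infty .$$
This contradicts Assumption 2.2. ∎

*Proof of Theorem 2.2.* Let $\Delta=g-\tilde g$ and $u=\varepsilon+\Delta(x)$. We may assume $\tau_r(u)<\infty$. Choose $D$ so that $X_0=\{f_\Delta(\Delta(x))\le D\}$ has $\mathbb P(X_0^c)\le c_0^2/16$. If $t\in A_T$ and $J(t)\le c_0/4$, Lemma 2.1(3) gives
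$$|\varphi_\varepsilon(t)|\le\tfrac12|\varphi_\varepsilon(t)|+\|R_t\|,$$
so $\|R_t\|\ge\omega(T)/2$. The set $\{J>c_0/4\}$ has measure at most $32\pi Dr/c_0^2$, which equals $c_0T/2$ for $T=64\pi Dr/c_0^3$. For this $T$ and large $r$,
$$c_0T\omega(T)^2/8\le\int\|R_t\|^2dt\le2\pi L\,\tau_r(u)^2 .$$
This proves (2.1).

For $b\ne\beta_0$, the variable $x^\top(\beta_0-b)$ has a density, so (2.1) applies. The decay in (i) would give $\tau_r=o(r^{1/2-s})$, and the decay in (ii) would give $\tau_r^{1/r}\to0$. Each contradicts (2.1). ∎

## 3 Estimation and Inference

Let $(x_i,y_i)$, $1\le i\le n$, be independent copies of $(x,y)$. The results of this section are proved in Appendix B.

### 3.1 Nonparametric structural functions

Let $\mathcal G\subset C^1(\mathcal X)$ be compact under locally uniform convergence, with all members vanishing at a fixed point. Let $\mathcal A$ be the set of distribution functions of pairs $(x,u)$ with $\rho_k(u)\le Lk^{-a}$ for all $k$. Write $\widehat F_h$ for the empirical distribution function of $(x_i,y_i-h(x_i))$, and define
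$$\widehat{\mathcal G}_n=\Big\{h\in\mathcal G:\ \inf_{F\in\mathcal A}\|\widehat F_h-F\|_\infty\le n^{-1/3}\Big\}.$$

**Theorem 3.1.** *Let the conditions of Theorem 2.1(i) hold, with $g\in\mathcal G$ and $\rho_k(\varepsilon)\le Lk^{-a}$ for all $k$. Almost surely, $g\in\widehat{\mathcal G}_n$ for all large $n$, and every sequence $\hat g_n\in\widehat{\mathcal G}_n$ converges to $g$ locally uniformly.*

### 3.2 The minimax rate in the linear model

Now let $y=x^\top\beta_0+\varepsilon$, with the intercept absorbed in $\varepsilon$. For $T\in\{1,2,4,\dots\}$, define
$$Q_T(b)=\int_T^{2T}\big|\mathbb Ee^{it(y-x^\top b)}\big|^2dt .$$
For $a,s>1/2$, let $\mathcal P(a,s,L)$ be the class of models satisfying the following conditions.

**Assumption 3.1.** (i) $x\in(0,1)^d$ and $|\beta_0|\le L$. The density of $x$ is positive and bounded by $L$, and the conditional density of $y$ given $x$ is bounded by $L$. (ii) $\rho_k(\varepsilon)\le Lk^{-a}$ for all $k$. (iii) $\kappa(t)\le Lt^{-s}$ for $t\ge1$. (iv) $Q_T(\beta_0)\ge T^{1-2s}/L$ for all $T$.

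**Remark 3.1.** Conditions (iii) and (iv) are a quantitative form of Assumption 2.3, similar to the self-similarity condition of Giné and Nickl (2010). If (iv) is replaced by Assumption 2.2 and $L$ is large, no estimator is uniformly consistent, whatever the value of $a$. This is shown at the end of Appendix B.

We estimate $Q_T(b)$ by a quadratic statistic of the kind studied by Bickel and Ritov (1988):
$$\widehat Q_T(b)=\frac1{n(n-1)}\sum_{i\ne j}\int_T^{2T}\cos\big[t\{y_i-y_j-(x_i-x_j)^\top b\}\big]\,dt .$$
Let $T_n$ be the largest power of two with $T_n^{2s-1/2}\le c_1n$, and set
$$\mathcal C_n=\Big\{b:\ |b|\le L,\ \ \widehat Q_T(b)\ge\frac{T^{1-2s}}{2L}\ \text{ for }T=1,2,4,\dots,T_n\Big\}.$$
Let $\hat\beta$ be any measurable choice from $\mathcal C_n$, and zero if the set is empty. As in projection pursuit (Huber, 1985), the procedure looks for a direction in which the data are rough. It does not estimate a nuisance space. Define
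$$\delta_n=n^{-\frac{4(a-s)}{(4s-1)(2a-1)}}. \tag{3.1}$$

**Theorem 3.2.** *Fix $\alpha\in(0,1)$, and let $c_1=c_1(\alpha,s,L,d)>0$ be sufficiently small. For every $a>s$ there is $C$ such that, for all $n\ge1/c_1$,*
$$\inf_{\mathcal P(a,s,L)}\mathbb P\Big(\beta_0\in\mathcal C_n\ \text{ and }\ \sup_{b\in\mathcal C_n}|b-\beta_0|\le C\delta_n\Big)\ge1-\alpha .$$

**Theorem 3.3.** *Let $L\ge L_0(a,s)$ be sufficiently large. If $a>s$, there is $c>0$ such that, for all large $n$,*
$$\inf_{\tilde\beta}\ \sup_{\mathcal P(a,s,L)}\mathbb P\big(|\tilde\beta-\beta_0|\ge c\,\delta_n\big)\ge\tfrac25 ,$$
*where the infimum is over all estimators. If $a\le s$, the class contains two models with different slopes and the same observed law.*

**Remark 3.2.** (i) Theorems 3.2 and 3.3 show that (3.1) is the minimax rate and that $\hat\beta$ attains it.

(ii) The set $\mathcal C_n$ depends on $s$ and $L$ but not on $a$. It is honest and of optimal size for every $a>s$.

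(iii) The exponent in (3.1) increases to $2/(4s-1)$ as $a\to\infty$. For $s=1$, the rate is faster than $n^{-1/2}$ once $a>5/2$.

## 4 Conclusions and Extensions

The nuisance space behind a constructed instrument need not be known or finite dimensional. It is enough that some spaces approximate the dependence between $x$ and $\varepsilon$ sufficiently well relative to the roughness of the outcome. We have found the exact requirement on the polynomial scale and the optimal rate in the linear model.

Our restriction and that of Dong, Gao, Linton and Peng (2026) are not nested. They restrict only the conditional mean of $\varepsilon$, but must know its space. We restrict the whole conditional law. In particular, if $\varepsilon=m(x)+e$ with $m$ smooth and $e$ rough and independent of $x$, our criterion attributes $m$ to the structural function. Mechanisms such as Example 2.1.1 rule this case out.

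Two questions remain open. One is the minimax rate for nonparametric $g$. The other is the exact threshold for errors as smooth as the normal, where (2.1) gives only a sufficient condition.

## Appendix A: Least Favourable Distributions

Fix $a,s>1/2$. Let $x$ be uniform on $(0,1)^d$, with first coordinate $x_1$. Scales $T$ are powers of two.

Put $w(u)=(1+u^2)^{-2}$. Let $f_0$ be the normalised convolution of $w$ with a Schwartz probability density whose Fourier transform is supported in $[-1/4,1/4]$. Since $w(u+v)\le C(1+v^2)^2w(u)$, we have
$$f_0(u+v)\ge cw(u),\qquad |f_0^{(j)}(u+v)|\le C_jw(u)\qquad\text{for }|v|\le1,\ j\ge0.$$
The characteristic function $\varphi_0$ of $f_0$ vanishes outside $[-1/4,1/4]$. Hence, for each $\theta$, the functions $\cos k(y-\theta)$, $k\ge1$, are orthogonal under $f_0$, with mean zero and variance $1/2$.

A *block at scale $T$* is a function
$$h(u)=\sum_{T\le k<2T}\xi_kk^{-s}\cos(ku),\qquad \xi_k\in\{-1,1\}.$$
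For independent uniform signs, the inequality of Salem and Zygmund (1954) gives
$$\mathbb E\|h\|_\infty\le CT^{1/2-s}\sqrt{\log(2T)} . \tag{A.1}$$
We can therefore fix one block $h_T$ at each scale so that $H=\sum_T\|h_T\|_\infty$ is finite. Note that $H\ge1$. Set
$$\gamma=\frac1{6H},\qquad W_T=T^{(2s-1)/(2a-1)} .$$

We use conditional densities of the form
$$f(y\mid x)=f_0(y)\Big[1+\gamma\sum_mh^{(m)}\big(y-c_m(x)\big)\Big]. \tag{A.2}$$
Here $h^{(m)}$ is a block at scale $T_m$, each scale occurs at most twice, $\sum_m\|h^{(m)}\|_\infty\le3H$, and the $c_m$ are measurable. The bracket lies in $[1/2,3/2]$ and has mean one under $f_0$, so $f$ is a bounded density. For an integer $k\ge1$ and $|t-k|\le1/2$,
$$K_y(x,t)=\frac\gamma2\,k^{-s}\varphi_0(t-k)\sum_{m:\,T_m\le k<2T_m}\xi_k^{(m)}e^{ikc_m(x)} . \tag{A.3}$$

**Lemma A.1.** *Let $b\in[0,1]$. Suppose that, for every $m$, the range of $\theta_m(x)=bx_1-c_m(x)$ is covered by at most $2W_{T_m}$ intervals of length $1/T_m$. Then $\rho_k(y-bx_1)\le Ck^{-a}$ for all $k$, where $C$ depends only on $a$ and $s$.*

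*Proof.* The residual $u=y-bx_1$ has conditional density
$$f_0(u+bx_1)+\gamma\sum_mf_0(u+bx_1)\,h^{(m)}(u+\theta_m(x)), \tag{A.4}$$
and its marginal density is at least $cw$. Write $\|F\|_w^2=\int F^2/w$. Changing (A.4) by $F(x,u)$ changes $\Pi_u$ by at most $C\sup_x\|F(x,\cdot)\|_w$ in Hilbert–Schmidt norm.

Put $\mu=a-1/2$, so that $T^{1/2-s}=W_T^{-\mu}$, and fix an integer $M>4\mu$. For a block $h$ at scale $T$, periodicity and Parseval's identity give
$$\big\|\partial_z^j\partial_\theta^l\{f_0(\cdot+bz)h(\cdot+\theta)\}\big\|_w\le CT^lW_T^{-\mu}$$
for $j+l\le M$, $z\in[0,1]$ and $\theta\in\mathbb R$.

Consider the $m$th term of (A.4), with $T=T_m$, and an integer $\ell\ge1$. By hypothesis, the range of $(x_1,\theta_m(x))$ is covered by at most $2W_T\ell^2$ rectangles with sides $1/\ell$ and $1/(T\ell)$. Partition $(0,1)^d$ into corresponding measurable cells. On each cell, replace the term by its Taylor polynomial of degree $M-1$ in $(x_1,\theta_m)$. The resulting kernel has rank at most $2M^2W_T\ell^2$ and error at most $CW_T^{-\mu}\ell^{-M}$.

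Given $r\ge1$, take $\ell=\lceil(r/W_T)^{1/4}\rceil$ when $W_T\le r$, and discard the terms with $W_T>r$. Approximate the first term of (A.4) by Taylor polynomials on $r$ equal intervals. Since $W_T$ grows geometrically over the scales, the total rank is at most
$$Mr+C\sum_{W_T\le r}(rW_T)^{1/2}\le Cr,$$
and the total error is at most
$$Cr^{-M}+C\sum_{W_T\le r}W_T^{-\mu}(W_T/r)^{M/4}+C\sum_{W_T>r}W_T^{-\mu}\le Cr^{-\mu}.$$
Thus $\tau_k(u)\le Ck^{-\mu}$ for $k\ge C$. The claim follows from $k\rho_{2k}^2\le\tau_k^2$ and $\rho_k\le1$. ∎

*Proof of Theorem 2.1(ii).* It suffices to take $a=2s-1/2$, for which $W_T=\sqrt T$. In (A.2), use each block $h_T$ once, with the shift
$$c_T(x)=\lfloor N_Tx_1\rfloor/N_T,\qquad N_T=\lceil\sqrt T\rceil\le2W_T .$$
Assumption 2.1 holds. By (A.3), $\int|K_y(x,t)|^{1/s}dt\ge c\sum_kk^{-1}=\infty$ for every $x$, so Assumption 2.2 holds.

For $b=0$, the function $-c_T(x)$ takes at most $N_T$ values. For $b=1$, the function $x_1-c_T(x)$ lies in $[0,1/N_T)$, which is covered by $N_T$ intervals of length $1/T$. Lemma A.1 therefore applies to both $y$ and $y-x_1$. ∎

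## Appendix B: Proofs for Section 3

*Proof of Theorem 3.1.* Let $F_g\in\mathcal A$ be the distribution function of $(x,\varepsilon)$. The Vapnik–Chervonenkis inequality gives
$$\mathbb P(\|\widehat F_g-F_g\|_\infty>n^{-1/3})\le8(n+1)^{d+1}e^{-n^{1/3}/32}.$$
By the Borel–Cantelli lemma, $g\in\widehat{\mathcal G}_n$ for all large $n$, almost surely.

The set $\mathcal A$ is closed under weak convergence. To see this, take $k$ bounded continuous functions of $x$ and $k$ of $u$, with nonsingular Gram matrices, and consider their smallest uncentred canonical correlation. It is continuous under weak convergence near any law at which the Gram matrices are nonsingular. By the max–min principle and density in $L^2$, $\rho_k$ is the supremum of these quantities. Hence $\rho_k$ is lower semicontinuous.

Work on the almost sure event that the empirical law of $(x,y)$ converges weakly to the true law. Let $\tilde g\in\mathcal G$ be the limit of a subsequence of $\hat g_n$. By the extended continuous mapping theorem, $\widehat F_{\hat g_n}$ converges weakly along this subsequence to the law of $(x,y-\tilde g(x))$. So do members of $\mathcal A$ within $2n^{-1/3}$ of $\widehat F_{\hat g_n}$. The limit therefore belongs to $\mathcal A$. Theorem 2.1(i) and the normalisation give $\tilde g=g$, and compactness of $\mathcal G$ completes the proof. ∎

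*Proof of Theorem 3.2.* Define the nonrandom sets
$$E_T=\{b:|b|\le L,\ Q_T(b)\ge T^{1-2s}/(4L)\},\qquad E_{1/2}=\{b:|b|\le L\}.$$
The constants in Steps 2–4 do not depend on $a$.

*Step 1: $E_T$ is close to $\beta_0$.* For $b\ne\beta_0$, the variable $\Delta(x)=x^\top(b-\beta_0)$ has density at most $\sqrt dL/|b-\beta_0|$. Lemma 2.1(3), with $u=\varepsilon$ and $X_0=\mathcal X$, gives
$$Q_T(b)\le C\Big(\frac{rT^{-2s}}{|b-\beta_0|}+r^{1-2a}\Big)\qquad\text{for all }r\ge1.$$
Take $r=\lceil C'T^{(2s-1)/(2a-1)}\rceil$, with $C'$ so large that the second term contributes at most $T^{1-2s}/(8L)$. Then
$$|b-\beta_0|\le Cr/T\le CT^{-2(a-s)/(2a-1)}\qquad\text{for all }b\in E_T. \tag{B.1}$$

*Step 2: $E_T$ is covered by at most $C$ balls of radius $1/T$.* We have $\mathbb Ee^{it(y-x^\top b)}=\mathbb E[e^{-itx^\top b}K_y(x,t)]$. Plancherel's theorem in $b$ and Assumption 3.1(iii) give
$$\int_{\mathbb R^d}Q_T(b)\,db\le L\int_T^{2T}(2\pi/t)^d\kappa(t)^2dt\le CT^{1-2s-d}.$$
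The same representation gives
$$|Q_T(b)^{1/2}-Q_T(b')^{1/2}|\le CT^{3/2-s}|b-b'| .$$
Hence, for a small $c\le1/2$, we have $Q_T\ge T^{1-2s}/(16L)$ on the ball of radius $c/T$ around any point of $E_T$. The integral bound allows at most $C$ disjoint balls of this kind. Doubling the radii in a maximal disjoint family gives the cover. The claim for $E_{1/2}$ is immediate.

*Step 3: sampling error on one ball.* Fix $b_0$ and put $u_i=y_i-x_i^\top b_0$. Expanding over multi-indices $\nu$ gives
$$\widehat Q_T(b)=\sum_\nu\frac{\{-iT(b-b_0)\}^\nu}{\nu!}\,V_\nu .$$
Here $V_\nu$ is the average, over ordered pairs of distinct observations, of
$$k_\nu(x,u;x',u')=(x-x')^\nu\int_T^{2T}(t/T)^{|\nu|}e^{it(u-u')}dt ,$$
and $|\nu|$ is the order of $\nu$. Since $u-u'$ has density at most $L$, Plancherel's theorem gives $\mathbb E|k_\nu|^2\le2\pi L4^{|\nu|}T$.

The expectation of $k_\nu$ over $(x',u')$ has the form $\int_T^{2T}e^{itu}q(x,t)dt$, with $|q(x,t)|\le2^{|\nu|}\kappa(t)$. Given $x$, the variable $u$ has density at most $L$. This projection therefore has second moment at most $C4^{|\nu|}T^{1-2s}$. The same bound holds for the other projection. By the Hoeffding decomposition,
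$$\operatorname{Var}V_\nu\le C4^{|\nu|}\big(T/n^2+T^{1-2s}/n\big).$$
Let $\zeta_T=T^{2s-1/2}/n\le1$. Since $\sum_\nu4^{|\nu|}/\nu!=e^{4d}$,
$$\mathbb E\sup_{|b-b_0|\le2/T}|\widehat Q_T(b)-Q_T(b)|\le C\Big(\frac{\sqrt T}n+\frac{T^{1/2-s}}{\sqrt n}\Big)\le CT^{1-2s}\zeta_T^{1/2}.$$

*Step 4: induction over scales.* By Steps 2 and 3 and Markov's inequality, the event
$$\sup_{b\in E_{T/2}}|\widehat Q_T(b)-Q_T(b)|\le\frac{T^{1-2s}}{4L}\qquad\text{for all }T\le T_n$$
fails with probability at most $C\sum_{T\le T_n}\zeta_T^{1/2}\le Cc_1^{1/2}$. This is at most $\alpha$ for small $c_1$.

Suppose that the event holds. By Assumption 3.1(iv), $\beta_0$ lies in every $E_T$ and passes every test in the definition of $\mathcal C_n$. Conversely, if $b\in\mathcal C_n\cap E_{T/2}$ and $T\le T_n$, then $b\in E_T$. Induction from $E_{1/2}$ gives $\mathcal C_n\subset E_{T_n}$. The theorem follows from (B.1) and $T_n\asymp n^{2/(4s-1)}$. ∎

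*Proof of Theorem 3.3.* Let $a\ge s$, let $N$ be a power of two, and put $\delta=W_N/N\le1$. Let $h^-=\sum_{T<N}h_T$. Let $h_\xi^+$ be the sum of the blocks at scales $T\ge N$ with signs $\xi=(\xi_k)_{k\ge N}$. Call $\xi$ *good* if the sup norms of these blocks sum to at most one. By (A.1), independent uniform signs are good with probability $p_N\to1$ as $N\to\infty$.

For $b\in\{0,\delta\}$ and good $\xi$, define
$$
\begin{aligned}
f_*(y\mid x)&=f_0(y)\big[1+\gamma h^-(y)+\gamma h^-(y-\delta x_1)\big],\\
f_{b,\xi}(y\mid x)&=f_*(y\mid x)+\gamma f_0(y)\,h_\xi^+(y-bx_1).
\end{aligned}
$$
Both have the form (A.2). We assign to $f_{b,\xi}$ the slope $\beta_0=(b,0,\dots,0)^\top$.

*Step 1: these models belong to the class.* Assumption 3.1(i) holds for large $L$, and (iii) follows from (A.3). Each function $bx_1-c_m(x)$ is either zero, or equals $\pm\delta x_1$ at a scale $T<N$. In the second case $\delta T\le W_T$, because $W_T/T$ is nonincreasing. Lemma A.1 gives (ii).

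For (iv), let $k\le t\le k+1/4$. By (A.3),
$$|\varphi_\varepsilon(t)|=\frac\gamma2k^{-s}|\varphi_0(t-k)|\,\big|\mathbb E[e^{-i(t-k)bx_1}Z_k]\big|,$$
where $Z_k=1+e^{\pm ik\delta x_1}$ for $k<N$ and $Z_k=1$ otherwise. Since $\sin z/z\ge-1/4$, we have $\operatorname{Re}\mathbb EZ_k\ge3/4$. The factor $e^{-i(t-k)bx_1}$ changes the expectation by at most $2\cdot\frac14\cdot\mathbb Ex_1=\frac14$. The last modulus is therefore at least $1/2$. Summing over $T\le k<2T$ gives $Q_T(\beta_0)\ge cT^{1-2s}$. None of these constants depends on $N$ or $\xi$.

*Step 2: the two slopes cannot be distinguished.* We use the second-moment method (Ingster and Suslina, 2003). Fix $b$. Let $P_b$ be the law of the sample averaged over uniform signs conditioned to be good, and let $P_*$ be its law under $f_*$. For good $\xi$ and $\xi'$,
$$\mathbb E_x\int\frac{f_{b,\xi}f_{b,\xi'}}{f_*}\,dy=1+\xi^\top G\xi',$$
where
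$$G_{kl}=\gamma^2(kl)^{-s}\,\mathbb E_x\int\cos k(y-bx_1)\,\cos l(y-bx_1)\,\frac{f_0^2}{f_*}\,dy .$$
Since $f_*\ge f_0/2$, orthogonality of the cosines gives $0\preceq G\preceq\operatorname{diag}(k^{-2s})_{k\ge N}$. The eigenvalues $\lambda_j$ of $G$ therefore satisfy $\sum_j\lambda_j^2\le CN^{1-4s}$.

The inequality $\cosh z\le e^{z^2/2}$ allows us to replace first $\xi$ and then $\xi'$ by independent standard normal sequences. For infinite sequences this follows by truncation. If $n^2\sum_j\lambda_j^2\le1/2$, we obtain
$$1+\chi^2(P_b\,\|\,P_*)\le p_N^{-2}\,\mathbb Ee^{n\xi^\top G\xi'}\le p_N^{-2}\prod_j(1-n^2\lambda_j^2)^{-1/2}\le p_N^{-2}e^{Cn^2N^{1-4s}} .$$

Let $N$ be the first power of two above $C'n^{2/(4s-1)}$, with $C'$ large. For large $n$, the divergence is at most $1/25$ for both values of $b$. Each $P_b$ is then within $1/10$ of $P_*$ in total variation, so $P_0$ and $P_\delta$ are within $1/5$ of each other. Every estimator thus errs by at least $\delta/2$ with probability at least $2/5$ under some model in the class. Since $\delta=N^{-2(a-s)/(2a-1)}\asymp\delta_n$, the first claim follows.

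*Step 3: the case $a\le s$.* The classes grow as $a$ decreases, so take $a=s$ and $W_T=T$. Use $f_*$ with $\delta=1$ and $h^-=\sum_Th_T$. Step 1 shows that this single law satisfies Assumption 3.1 with both $b=0$ and $b=1$. ∎

*Proof of the claim in Remark 3.1.* In (A.2), use each $h_T$ once, with shift $bx_1$ for $b\in\{0,1\}$. Multiply the sum by a function $\sigma(x)\in\{-1,1\}$ that is constant on each of $M$ equal slabs. The proof of Lemma A.1 applies after each cell is split according to $\sigma$, so its constant does not depend on $M$. By (A.3), Assumptions 2.2 and 3.1(i)–(iii) hold for large $L$.

Now draw the $M$ values of $\sigma$ independently and uniformly. With probability at least $1-n^2/M$, the observations fall in distinct slabs. Given such regressors, the outcomes are independent with density $f_0$, whatever the value of $b$. Letting $M\to\infty$ for each $n$ shows that no estimator is uniformly consistent. ∎
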